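# Homoplasy Traps Hamiltonian Monte Carlo on Tree Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Probabilistic Path Hamiltonian Monte Carlo (PPHMC) samples phylogenies by moving continuously through tree space, so that the gradient of the posterior can direct changes of topology. We show that it is exponentially slow even when the model is correct and the branches are short, a regime in which a classical tree-rearrangement chain mixes in linear time. For branch lengths of order $\varepsilon$, below a threshold independent of the number $N$ of taxa, almost every generating tree gives a posterior with $2^{\Omega(N)}$ local maxima once the number $S$ of sites is large. Leaving one of them takes $\exp(\Omega(S\varepsilon^2\log(1/\varepsilon)))$ iterations, for accurately integrated trajectories of any length, with or without surrogate smoothing. For fixed $N$ we prove that the posterior is unimodal when sites with two or more changes are removed, and deduce an upper bound with an exponent of the same order. The relaxation time therefore passes from polynomial to exponential as $S$ grows past $\varepsilon^{-2}$.

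## 1 Introduction

A phylogenetic posterior is a distribution on topologies and branch lengths together. Billera, Holmes and Vogtmann (2001) joined the two in one connected space, where the topology changes when a branch shrinks to zero and regrows in another way. Dinh, Bilge, Zhang and Matsen (2017) extended Hamiltonian Monte Carlo to this space and proved that their sampler, PPHMC, is ergodic. Their aim was to let the gradient find topological changes that other samplers propose blindly. Continuous motion between topologies has since been used in zig-zag samplers (Koskela, 2022) and in flow matching (Ektefaie et al., 2026). Ergodicity, however, does not tell us whether the gradient leads to the right tree.

More is known about chains that jump between topologies. Mossel and Vigoda (2006) proved slow mixing for data from a mixture of two trees. For data from one tree with sufficiently short branches and sufficiently many sites, Štefankovič and Vigoda (2011) proved that the heat-bath subtree-prune-and-regraft (SPR) chain mixes within $50N$ steps. They weight topologies by maximized likelihood, and also treat posterior weights.

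Work on the continuous landscape has mostly kept the topology fixed. Particular alignments can have several likelihood maxima (Steel, 1994; Chor et al., 2000), whereas for short branches the two-state population log-likelihood is strongly concave near the true parameters (Clancy, Lyu and Roch, 2025). Dinh, Ho and Nguyen (2024) showed that discontinuous gradients slow Hamiltonian Monte Carlo by a polynomial factor, through integration error. The obstruction found here is exponential and survives exact integration.

In this paper we determine how PPHMC behaves for short branches. It is exponentially slow whenever the generating tree contains a small configuration that we call a tripod (Theorem 3.1). It is enough that some vertex divides the taxa into three groups of at least nine. Every such tree thus gives an exponential separation between PPHMC and the SPR chain. We then show that homoplasy is the cause. For fixed $N$, the posterior without homoplasy has a single local maximum on all of tree space (Theorem 4.1), and the exponent in our lower bound has the right order (Theorem 4.2).

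The mechanism is simple. Two parallel changes occur at a fraction of order $\varepsilon^2$ of the sites. If a wrong edge replaces three changes by one at such sites, the likelihood holds it open at a length of about $\varepsilon^2$. A continuous sampler must close the edge in order to remove it, and this costs order $S\varepsilon^2\log(1/\varepsilon)$ in log-likelihood. We construct five wrong edges that hold one another open and together block every route to the true tree.

## 2 Mathematical framework

### 2.1 Bayesian learning with short branches

Let $N\ge4$ and $n=2N-3$. The data are $S$ independent sites from the Jukes–Cantor model on a binary tree $\tau^*$ with branch lengths in $[\varepsilon,\kappa\varepsilon]$, where $\kappa\ge1$ is fixed. For an edge of length $q$, put
$$\theta=e^{-4q/3},\qquad t=\frac{1-\theta}{1+3\theta}.$$
For small $q$ we have $q/4\le t\le q/2$, and $dt/dq\to1/3$ as $q\to0$. Identify the four states with $\mathbb Z_4$. Each edge adds an independent increment, which is zero with probability $1/(1+3t)$ and is otherwise uniform on the nonzero values. A nonzero increment is a *change*.

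Tree space $\mathcal X$ has one $n$-dimensional orthant for each binary topology, glued along the faces where internal edges vanish. It carries Lebesgue measure. As in Dinh et al. (2017), pendant lengths are at least $e_0$, and their orthant coordinates measure the excess over $e_0$. We take $e_0=\varepsilon^2$.

At $x=(\tau,q)$, a site pattern $\chi$ has probability
$$P_x(\chi)=\frac{Z_x(\chi)}{4\prod_e(1+3t_e)},\qquad Z_x(\chi)=\sum_{\text{extensions of }\chi}\ \prod_{e\text{ changed}}t_e .$$
The prior is uniform on topologies and exponential, with fixed rate $\lambda>0$, on lengths. The posterior is $\pi\propto e^{-U}$, where
$$U(x)=\lambda\sum_e q_e-\sum_{s=1}^S\log P_x(\chi_s).$$
Constants $c,C>0$ may change from line to line, and $\varepsilon$ is always sufficiently small. The constants and the threshold for $\varepsilon$ depend only on $\kappa$ and $\lambda$, except in Section 4 and Appendix A.4.

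### 2.2 The sampler

An iteration of PPHMC draws a standard Gaussian momentum $p$ and takes $T$ leap-prog steps of size $h$. It then applies a Metropolis test with $H=U+|p|^2/2$.

For a smoothing threshold $\delta\ge0$, let $g(z)=(z^2+\delta^2)/(2\delta)$ for $z<\delta$, and $g(z)=z$ otherwise. The surrogate potential is $\tilde U=U\circ G$, where $G$ applies $g$ to each orthant coordinate. A step consists of a kick $p\leftarrow p-\frac h2\nabla\tilde U$, a drift at velocity $p$ for time $h$, and a second kick.

When coordinate $i$ reaches zero during a drift, an incident orthant is drawn uniformly. The particle enters it with $p_i$ reversed and rescaled to conserve $\tilde H=\tilde U+|p|^2/2$. If there is too little energy for this, it reflects in its current orthant. The cases $\delta=0$ and $\delta>0$ are Algorithms 1 and 2 of Dinh et al. (2017).

The chain is reversible with respect to $\pi$. The detailed balance proof of Dinh et al. also covers $\delta>0$. Indeed, a refraction translates $p_i^2$ and so preserves the flux measure $|p_i|\,dp_i$, and the reversed crossing is drawn with the same probability (compare Afshar and Domke, 2015). We write $t_{\rm rel}$ for the inverse spectral gap.

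Call a tuning *$\gamma$-accurate* if
$$Th^2S\le\gamma\qquad\text{and}\qquad \delta\le h\sqrt S .$$
This allows step sizes on the posterior scale $S^{-1/2}$. It also allows the choice $\delta=2h$ recommended by Dinh et al., and every trajectory length $Th$ once $h$ is small enough.

### 2.3 Gradients and parsimony margins

Deleting an edge $e$ leaves two *sides*. The *partial likelihood* $u(y)$ of a side is the sum defining $Z$, restricted to that side, with the end of $e$ in state $y$. The *message* that the side sends across $e$ is $u(y)+t_e\sum_{z\ne y}u(z)$. At an internal vertex, the partial likelihood is the product of the incoming messages.

If the sides of $e$ have partial likelihoods $u$ and $u'$, define
$$R_e=\frac{\sum_{y\ne z}u(y)u'(z)}{\sum_yu(y)u'(y)},\qquad Y_e=\sum_{s=1}^S\frac{R_e(\chi_s)}{1+t_eR_e(\chi_s)} .$$
Each summand of $Y_e$ lies between $\frac12\min(R_e,1/t_e)$ and $\min(R_e,1/t_e)$. As a function of $q_e$, the site probability is proportional to $(1+t_eR_e)/(1+3t_e)$. Hence
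$$\partial_eU=\lambda+\frac{dt_e}{dq_e}\Big(\frac{3S}{1+3t_e}-Y_e\Big).$$
For small $q_e$ and large $S$, it follows that
$$Y_e\le2S\ \Rightarrow\ \partial_eU\ge S/4,\qquad\quad Y_e\ge4S\ \Rightarrow\ \partial_eU\le-Y_e/20. \tag{2.1}$$

We estimate $R_e$ through the classical link between short-branch likelihood and parsimony (Felsenstein, 1981), using the recursion of Sankoff (1975). Give the edges weights $w_e\in(0,\infty]$, finite on pendant edges. For a set $A$ of leaves, assign state $1$ to $A$ and state $0$ to the other leaves.

For a side of $e$, let $L(y)$ be the least total weight of changed edges when the end of $e$ has state $y$. The *margin* of the side is $m(A)=L(0)-L(1)$. Let $D_e(A)$ be the least weight of a monomial in the denominator of $R_e$, minus the least weight of a monomial in its numerator. If every $t_f$ equals $\varepsilon^{w_f}$ on a fixed tree, then $R_e$ is of order $\varepsilon^{-D_e(A)}$.

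**Lemma 2.1.** *A leaf has margin $+\infty$ if it is in $A$, and $-\infty$ otherwise. Margins are truncated to $[-w_f,w_f]$ on crossing an edge $f$, and they add at vertices. In particular, $m(A)$ is nondecreasing in $A$ and $m(A^c)=-m(A)$.*

*If the two sides of $e$ have margins $m,m'$ with $mm'<0$, then $D_e(A)=\min(|m|,|m'|)$. Otherwise $D_e(A)\le0$.*

All lemmas are proved in the Appendix.

## 3 Hamiltonian Monte Carlo in the presence of homoplasy

### 3.1 Tripods and braids

A *tripod* in $\tau^*$ consists of an internal vertex, its centre, and three paths leaving the centre with 3, 4 and 4 further internal vertices. Fourteen edges, its *ports*, leave these twelve vertices. An arbitrary subtree may hang from each port. We label the ports so that the three arms, rooted at the centre, are
$$(a_0,(a_1,(a_3,a_5))),\qquad (b_5,(b_4,(b_3,(b_2,b_0)))),\qquad (c_0,(c_5,(c_1,(c_2,c_4)))).$$

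A rooted binary tree with at least nine leaves has a path of four internal vertices starting at its root. So any vertex that divides the taxa into three groups of at least nine is the centre of a tripod.

In uniform and Yule trees, the number of pendant copies of a fixed shape, divided by $N$, converges in probability to a positive constant (Aldous, 1991). These trees therefore contain $\Omega(N)$ vertex-disjoint tripods with probability tending to one.

To *braid* a tripod, replace it by a path of six nodes and attach each port to the node given by its subscript:
$$\{a_0,b_0,c_0\}\overset{s_1}{\text{ --- }}\{a_1,c_1\}\overset{s_2}{\text{ --- }}\{b_2,c_2\}\overset{s_3}{\text{ --- }}\{a_3,b_3\}\overset{s_4}{\text{ --- }}\{b_4,c_4\}\overset{s_5}{\text{ --- }}\{a_5,b_5,c_5\}.$$
We call $s_1,\dots,s_5$ *spine* edges. Each node has degree four, and we resolve it by a *free* edge in any of the three possible ways. No two free edges share an endpoint.

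Fix $K$ vertex-disjoint tripods and braid a subset $J$ of them. The edges that are neither spine nor free, including the ports, are also edges of $\tau^*$. We call them *shared*. Put $k_e=1$ for shared edges and $k_e=2$ for the others, and let $\eta=1/200$. The *box* $B_J\subset\mathcal X$ consists of all resolutions of the braids with
$$\varepsilon^{k_e+\eta}\le q_e\le\varepsilon^{k_e-\eta}\quad(e\text{ not free}),\qquad 0\le q_e\le\varepsilon^{2-\eta}\quad(e\text{ free}).$$
The split of $s_1$ is incompatible with that of the $a$-arm. Thus the $2^K$ boxes are disjoint, and only $B_\emptyset$ meets the orthant of $\tau^*$.

### 3.2 Properties of the posterior near a braid

The braid is designed so that no single change in the tripod supports a spine or free edge, while each spine edge is supported by some pair of changes.

**Lemma 3.1 (Braid).** *Regard the ports of one braid as pendant edges, and let all lengths be as in the box.*

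*(a) If the pattern arises from at most one change on the tripod or its ports, then $R_e\le\varepsilon^{-1/2}$ for every spine or free edge $e$.*

*(b) For each spine edge $e$ there are two edges of the tripod, in different arms, such that changes to the same state on these two edges alone give $R_e\ge\varepsilon^{-5/2}$.*

To use this in a large tree, we need hanging subtrees to behave like leaves. Fix $J$ and a site. For a side of a shared edge, let $X$ be the true state at that end of the edge in $\tau^*$. Call the side *reliable* if its partial likelihood satisfies $u(y)\le\varepsilon^{3/2}u(X)$ for all $y\ne X$ and all $x\in B_J$. By symmetry of the model, this event depends only on the increments within the side.

**Lemma 3.2 (Reliability).** *Each side of a shared edge is unreliable with probability at most $C\varepsilon$.*

This is an analogue, for braided topologies, of the robustness of ancestral reconstruction proved by Clancy, Lyu, Roch and Sly (see Clancy, Lyu and Roch, 2025). It makes our estimates uniform in $N$.

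Define the *rim* of $B_J$ as the set of its points where $q_e\ge\frac12\varepsilon^{k_e-\eta}$ for some edge, or $q_e\le2\varepsilon^{k_e+\eta}$ for some edge that is not free. The other points of $B_J$ are at distance more than $\varepsilon^3$ from $\mathcal X\setminus B_J$. Write $U_J=\min_{B_J}U$.

**Lemma 3.3 (Barrier).** *There is $c_*>0$ such that, if $S\ge C\varepsilon^{-2}N$, then with probability at least $1-e^{-cS\varepsilon^2}$,*
$$U\ge U_J+\Delta\ \text{ on the rim of }B_J\text{ for every }J,\qquad\text{where }\Delta=c_*S\varepsilon^2\log(1/\varepsilon).$$

The integrator does not conserve energy, and the free edges may cross facets very many times. The next lemma shows that the resulting errors cannot carry a trajectory over the rim.

**Lemma 3.4 (Confinement).** *On each orthant of $B_J$, the first and second partial derivatives of $U$ are bounded by $F=S\varepsilon^{-C_1}$, where $C_1\ge1$ is a constant.*

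*Suppose that the conclusion of Lemma 3.3 holds and that the tuning is $(\varepsilon/N)^C$-accurate, with $C$ sufficiently large. If $x\in B_J$, $U(x)\le U_J+\Delta/4$ and $|p|^2/2\le\Delta/4$, then the leap-prog trajectory from $(x,p)$ stays in $B_J$, whichever orthants are drawn.*

### 3.3 Slow mixing of Probabilistic Path HMC

**Theorem 3.1 (Slow mixing).** *For every $\kappa\ge1$ and $\lambda>0$ there are $\varepsilon_0,c,C>0$ such that the following holds for all $N$ and all $\varepsilon\le\varepsilon_0$. Let $\tau^*$ contain $K\ge1$ disjoint tripods, and let $S\ge C\varepsilon^{-2}N\log N$. With probability at least $1-e^{-cS\varepsilon^2}$ over the data:*

*(i) Each of the $2^K$ boxes contains a local maximum of the posterior density on $\mathcal X$.*

*(ii) Each $B_J$ contains a cube $Q_J$, of side independent of $S$, with the following property. For every $(\varepsilon/N)^C$-accurate tuning, PPHMC started uniformly in $Q_J$ leaves $B_J$ within $k$ iterations with probability at most $ke^{-\Delta/10}$.*

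*(iii) For every such tuning,*
$$t_{\rm rel}\ge\tfrac12\exp\Big(\frac{c_*}{10}\,S\varepsilon^2\log\frac1\varepsilon\Big).$$

*Proof.* Work on the event of Lemma 3.3. A minimizer $x_J$ of $U$ on the compact set $B_J$ lies outside the rim. It is therefore a local minimizer on $\mathcal X$, which proves (i).

Let $\ell=\Delta/(16nF)$. This does not depend on $S$, and we may assume $\ell\le\varepsilon^3$ by enlarging $C_1$. Put $Q_J=x_J+[0,\ell]^n$, in an orthant containing $x_J$. Then $Q_J\subset B_J$ and $U\le U_J+\Delta/16$ on $Q_J$. The assumption on $S$ gives $\ell^{-n}\le e^{\Delta/16}$. So the uniform law on $Q_J$ has density at most
$$\exp(U_J+\Delta/8-U). \tag{3.1}$$
This is a multiple of the invariant density, and therefore it bounds the law of the chain at every later time.

By Lemma 3.4, an iteration that starts in $B_J$ can leave only if $U>U_J+\Delta/4$ or $|p|^2/2>\Delta/4$. Since $B_J$ has volume at most one, (3.1) bounds the probability of the first case by $e^{-\Delta/8}$. Since $\mathbb E e^{|p|^2/4}=2^{n/2}$, the second has probability at most $2^{n/2}e^{-\Delta/8}$. The sum is at most $e^{-\Delta/10}$, and a union bound gives (ii).

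The law $\pi(\cdot\mid B_J)$ is also bounded by (3.1), because $\int_{B_J}e^{-U}\ge\ell^ne^{-U_J-\Delta/16}$. Its one-step exit probability is thus at most $e^{-\Delta/10}$. There are at least two disjoint boxes, so one has mass at most $1/2$. Its indicator, used as a test function, shows that the spectral gap is at most $2e^{-\Delta/10}$. ∎

The prior mass of $Q_J$ is bounded below independently of $S$. A chain started from the prior is therefore trapped among wrong topologies with a probability that does not vanish as $S\to\infty$.

For exact dynamics, confinement follows directly from conservation of energy. Part (ii) then holds for every $\pi$-invariant sampler that draws a standard Gaussian momentum and follows a continuous path conserving $H$. Neither the length of the path nor the rule for choosing orthants matters.

## 4 A matching upper bound

In this section $N$ is fixed and $\tau^*$ is any binary tree. Constants and thresholds may also depend on $N$ and on the parameters $M$ and $\beta$ below.

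### 4.1 Unimodality without homoplasy

Call an alignment *$M$-perfect* if it satisfies two conditions:

- Every nonconstant site has two states and divides the leaves as some edge of $\tau^*$ does.
- Each edge of $\tau^*$ is represented in this way by between $S\varepsilon/M$ and $MS\varepsilon$ sites.

These conditions force $S\ge1/(M\varepsilon)$.

**Lemma 4.1.** *For an $M$-perfect alignment, $\partial_eU\ge\lambda$ whenever $q_e\ge C\varepsilon$, whatever the topology and the other lengths.*

**Lemma 4.2.** *For an $M$-perfect alignment and sufficiently small $\varepsilon$, every local minimum of $U$ on $\mathcal X$ has topology $\tau^*$ and positive internal edge lengths.*

The proof of Lemma 4.2 is a weighted form of the folding principle of Stallings (1983), that a locally injective map between trees is injective. For the discrete parsimony landscape of compatible characters, see Urheim, Ford and St. John (2016).

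**Theorem 4.1 (Unimodality).** *For an $M$-perfect alignment and sufficiently small $\varepsilon$, the posterior density has exactly one local maximum on $\mathcal X$. Every nonempty set $\{U<z\}$ is path connected.*

*Proof.* By the lemmas, a local minimum of $U$ has topology $\tau^*$ and all lengths at most $C\varepsilon$. A site representing $e$ needs at least two changes if $e$ is unchanged, so it has $R_e\ge c\varepsilon^{-2}$. Since $\partial_eU\ge0$, (2.1) gives $Y_e<4S$, and this forces $q_e\ge c\varepsilon$.

All local minima thus lie in one cube $[c\varepsilon,C\varepsilon]^n$. Write $q=\varepsilon z$ on this cube. For a site representing $e$, the function $P_x(\chi)/\varepsilon$ converges to $z_e/12$ in $C^2$ as $\varepsilon\to0$. A constant site contributes $O(\varepsilon^2)$ to the Hessian of $U$ in $z$. The Hessian is therefore at least $(c-o(1))S\varepsilon I$, and there is at most one local minimum.

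Since $U\ge\lambda\sum_eq_e$, every component of an open sublevel set is bounded and contains a local minimum. So there is only one component. It is path connected because $\mathcal X$ is locally path connected. ∎

### 4.2 The relaxation time

We now return to data generated as in Section 2.1.

**Theorem 4.2.** *Fix $N,\kappa,\lambda$ and $\beta\in(0,1)$. There are $C_2,C$ such that the following holds for sufficiently small $\varepsilon$ and all $S\ge C/\varepsilon$. With probability at least $1-\beta$, PPHMC with $T=1$, $\delta=0$ and $h=S^{-C_2}$ satisfies*
$$t_{\rm rel}\le S^{C}\exp\big(CS\varepsilon^2\log(1/\varepsilon)\big).$$

*Proof.* We bound conductance by barrier height, in the manner of Holley, Kusuoka and Stroock (1989).

*Removing homoplasy.* By the inequalities of Markov and Chernoff, with probability at least $1-\beta$ there are at most $CS\varepsilon^2$ sites with two or more changes, and the other sites form an $M$-perfect alignment for a constant $M$. Let $U_1$ be the potential of those other sites.

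Pendant lengths are at least $\varepsilon^2$, so every pattern has probability at least $(c\varepsilon^2)^N$ everywhere on $\mathcal X$. Hence
$$0\le U-U_1\le\Gamma:=CS\varepsilon^2\log(1/\varepsilon).$$
For the same reason, the first partial derivatives of $U$ and $U_1$ are at most $1/h$ in absolute value if $C_2$ is large.

*Local moves.* Tile the orthants by closed cubes of side $h$. Write $Q\sim Q'$ if two cubes share a facet, possibly across a boundary between orthants. Within a cube, and between such neighbours, $U$ and $U_1$ vary by at most $C$.

One leap-prog step can go from a point of $Q$ to any point of $Q$ or $Q'$ with bounded momenta and at most one crossing. The crossing selects the required orthant with probability $1/3$, and the change in $H$ is bounded. The kernel $P$ thus has density at least $ch^{-n}$ between these points. Writing $f_Q$ for the Lebesgue mean of a bounded function $f$ on $Q$, we get
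$$\sum_Q\int_Q|f-f_Q|\,d\pi+\sum_{Q\sim Q'}\pi(Q')\,|f_Q-f_{Q'}|\le C\,\mathcal E(f), \tag{4.1}$$
where $\mathcal E(f)=\iint|f(x)-f(x')|\,\pi(dx)P(x,dx')$.

*Paths.* Let $Q_*$ contain the minimizer of $U_1$. We join each $Q$ to $Q_*$ in two stages. First, lower the coordinates that exceed 2, one cube at a time, until none does. By Lemma 4.1, $U_1$ falls at rate at least $\lambda$ during this stage.

Second, use Theorem 4.1 to continue along a path on which $U_1$ never exceeds its value at the end of the first stage by more than one. The binary resolutions of a tree are connected by nearest neighbor interchanges, so the cubes containing any given point are connected under $\sim$. The path can therefore be replaced by a chain of neighbouring cubes that meet it. Erase any loops.

If $Q'$ is on the chain from $Q$, then $\pi(Q)\le Ce^{\Gamma-\lambda d}\pi(Q')$. Here $d$ is the total length removed in the first stage before $Q'$ is reached. For fixed $Q'$, the sum of $e^{-\lambda d}$ over all such $Q$ is at most $Ch^{-n}$, by a geometric series in each coordinate. Summing along the chains and using (4.1) gives
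$$\int|f-f_{Q_*}|\,d\pi\le Ce^{\Gamma}h^{-n}\,\mathcal E(f).$$
Applied to indicators, this shows that the conductance $\Phi$ is at least $ce^{-\Gamma}h^n$. The spectral gap of a reversible chain is at least $\Phi^2/8$ (Lawler and Sokal, 1988), which completes the proof. ∎

For large $C_2$, this tuning is accurate in the sense of Theorem 3.1. Moreover, $\log S\le3S\varepsilon^2\log(1/\varepsilon)$ when $S\ge\varepsilon^{-2}$. The two bounds therefore meet.

**Corollary 4.1.** *Fix a tree $\tau^*$ containing a tripod, and fix $\beta\in(0,1)$. Let $t^*_{\rm rel}$ be the infimum of $t_{\rm rel}$ over the tunings in Theorem 3.1. For sufficiently small $\varepsilon$ and each $S$, with probability at least $1-\beta$,*
$$t^*_{\rm rel}\le S^{O(1)}\quad\text{if }C\varepsilon^{-1}\le S\le C\varepsilon^{-2},$$
$$\log t^*_{\rm rel}=\Theta\big(S\varepsilon^2\log(1/\varepsilon)\big)\quad\text{if }S\ge C\varepsilon^{-2}.$$

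## 5 Conclusion

For closely related taxa, the posterior on tree space has a single mode as long as the alignment resolves every edge and contains no homoplasy. A long enough alignment from the correct model does contain homoplasy, and on almost every tree this creates barriers that continuous dynamics take exponential time to cross. Longer trajectories and more accurate integration do not help. This is a reason to combine Hamiltonian updates with discrete rearrangements such as SPR.

The lower bound concerns unfavourable starting points, and we have not estimated how the chance of being trapped from a random start depends on $N$. It does not cover inaccurate tunings, or trees without tripods such as caterpillars. Our threshold $\varepsilon_0$ is very small and has not been optimized. It also remains open whether the upper bound without homoplasy can be made polynomial in $N$.

## Appendix

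### A.1 Properties of margins

*Proof of Lemma 2.1.* Relabelling all states outside $\{0,1\}$ as $0$, or all of them as $1$, creates no new change. Hence $L(y)\ge\max(L(0),L(1))$ for $y\notin\{0,1\}$, and two states suffice to compute $L(0)$ and $L(1)$.

Crossing $f$ replaces $L(y)$ by $\min(L(y),L(1-y)+w_f)$, which truncates the margin. Costs add at vertices. Monotonicity and antisymmetry follow by induction.

For the two sides of $e$ we have
$$D_e(A)=\min_y\big(L(y)+L'(y)\big)-\min_{y\ne z}\big(L(y)+L'(z)\big).$$
If $mm'<0$, the second minimum is $\min L+\min L'$, and the first exceeds it by $\min(|m|,|m'|)$. Otherwise the first minimum is $\min L+\min L'$, so $D_e(A)\le0$. ∎

### A.2 Properties of the posterior near a braid

*Proof of Lemma 3.1.* Give the ports weight 1 and the spine edges weight 2. Give a free edge $f$ weight $\max(2,\log t_f/\log\varepsilon)\in[2,\infty]$. Every $t_f$ is then within a factor $4\varepsilon^{-\eta}$ of $\varepsilon^{w_f}$.

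The numerator and denominator of $R_e$ are sums of boundedly many monomials of degree at most 24. So $R_e$ is within a factor $C\varepsilon^{-48\eta}\le\varepsilon^{-1/2}$ of $\varepsilon^{-D_e(A)}$. Here $A$ is the set of ports whose outer ends differ in state from the centre of the tripod. It suffices to show that $D_e(A)\le0$ in (a) and $D_e(A)=3$ in (b).

A port sends margin $+1$ if it is in $A$, and $-1$ otherwise. Call the sum over the ports of a node its *vote*. Free edges have weight at least 2, so two rules hold in every resolution. The outgoing margin of an end node is its vote. The outgoing margin of a middle node that receives $\pm1$ along the spine is that value plus its vote.

(a) The set $A$ lies in one arm, so each node has at most one port in $A$. End nodes vote at most $-1$, and middle nodes vote at most $0$. By the rules and monotonicity of the recursion, all margins sent along the spine, in either direction, are at most $-1$.

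A side of a free edge combines either two ports of one node, or one port and one spine message. Its margin is therefore at most $0$. No spine or free edge has margins of opposite signs, so $D_e(A)\le0$.

(b) Place the changes on the edges above the two clades listed here.

| Edge | First clade | Second clade | Votes to the left | Votes to the right |
|---|---|---|---|---|
| $s_1$ | $a_1a_3a_5$ | $c_1c_2c_4c_5$ | $-3$ | $2,\,0,\,0,\,0,\,1$ |
| $s_2$ | the $b$-arm | $c_2c_4$ | $-1,\,-2$ | $2,\,0,\,2,\,-1$ |
| $s_3$ | $b_0b_2$ | the $c$-arm | $1,\,0,\,2$ | $-2,\,0,\,-1$ |
| $s_4$ | the $a$-arm | $b_0b_2b_3$ | $1,\,0,\,0,\,2$ | $-2,\,-1$ |
| $s_5$ | $b_0b_2b_3b_4$ | $c_1c_2c_4$ | $-1,\,0,\,2,\,0,\,2$ | $-3$ |

The votes are listed in node order. In each row, add them from either end of the braid toward the edge. Every partial sum before the last is $\pm1$, so no truncation occurs. The two final sums are $3$ and $-3$. Thus $D_e(A)=3$. ∎

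*Proof of Lemma 3.2.* We use induction on the number of leaves in the side. A single leaf is always reliable.

Group the internal vertices into blocks: each braided tripod is one block, and each remaining internal vertex is its own block. Starting from the given edge, explore the first three levels of blocks on the given side. This region has bounded size and at most $13^3$ *exits*, meaning edges other than the given one that leave it. The exits are shared edges. Their outer sides are smaller and disjoint, so they are reliable independently of one another.

Suppose that no change occurs in the region or on its exits, and that at most one exit has an unreliable outer side. We claim that the given side is reliable. Let $X$ be the common true state, fix $x\in B_J$, and put $\rho(u)=\max_{y\ne X}u(y)/u(X)$. This ratio is submultiplicative at vertices. Crossing an edge turns $\rho$ into at most $\min(2\rho+t,\,1/t)$.

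A partial likelihood with $\rho\le\varepsilon^{3/2}$ sends a message with $\rho\le\varepsilon^{1-\eta}$. The product of two such messages again has $\rho\le\varepsilon^{3/2}$. These bounds therefore hold everywhere off the path from the unreliable exit to the given edge.

An unreliable exit does not lead to a leaf, so it leaves a block of the third level. The path thus has at least three vertices. The message entering it has $\rho\le4\varepsilon^{-1-\eta}$. At the first three vertices we obtain, in turn,
$$\rho\le C\varepsilon^{-2\eta},\qquad\rho\le C\varepsilon^{1-3\eta},\qquad\rho\le C\varepsilon^{2-4\eta}\le\varepsilon^{3/2}.$$
The last bound persists along the rest of the path, which proves the claim.

Let $C'\varepsilon$ bound the probability of a change in the region or on its exits. If smaller sides are unreliable with probability at most $2C'\varepsilon$, then this side is unreliable with probability at most $C'\varepsilon+13^6(2C'\varepsilon)^2\le2C'\varepsilon$. ∎

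*Proof of Lemma 3.3.* We first show that, with the stated probability, for all $J$ and all $x\in B_J$,
$$Y_e\le CS\varepsilon^{1/2}+CS\varepsilon^{k_e}/q_e\quad\text{for all }e,\qquad Y_e\ge cS\varepsilon^{k_e}/q_e\quad\text{for }e\text{ not free}. \tag{A.1}$$

Let $e$ be shared. If both sides are reliable and $e$ has no change, then $R_e\le C\varepsilon^{3/2}$. All other sites have total probability at most $C\varepsilon$, and each contributes at most $1/t_e$ to $Y_e$. With probability at least $c\varepsilon$, both sides are reliable and $e$ has a change. Then $R_e\ge c\varepsilon^{-3/2}\ge1/t_e$, and the site contributes at least $1/(2t_e)$.

Now let $e$ be a spine or free edge. A *defect* is a change on one of the 25 edges of the corresponding tripod, including its ports, or an unreliable outer side of one of its 14 ports. These 39 events are independent, and each has probability at most $C\varepsilon$.

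Up to normalization, a reliable outer side sends a message within a factor two of the message from a leaf in the true state. Replacing all reliable outer sides by such leaves thus changes $R_e$ by a bounded factor. There are three cases.

- With no defect, the bounds on $\rho$ in the preceding proof give $R_e\le C\varepsilon^{3/2}$.
- One defect has probability at most $C\varepsilon$ and gives $R_e\le C\varepsilon^{-1/2}$. For a change, this is Lemma 3.1(a). For an unreliable side, $R_e$ is a ratio of linear forms with nonnegative coefficients in the partial likelihood of that side. It is thus at most its largest value at an indicator vector, where Lemma 3.1(a) applies again.
- Two or more defects have probability at most $C\varepsilon^2$, and such a site contributes at most $1/t_e$.

If $e$ is a spine edge, then with probability at least $c\varepsilon^2$ the only defects are the two changes of Lemma 3.1(b). Such a site has $R_e\ge c\varepsilon^{-5/2}\ge1/t_e$ and contributes at least $1/(2t_e)$.

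None of these events depends on $x\in B_J$. Over all $J$ and $e$, there are at most $CN2^N$ of them. By Chernoff's inequality, the frequency of each obeys the stated probability bound up to a factor two, except with probability $e^{-cS\varepsilon^2}$. A union bound proves (A.1).

Take $x$ in the rim. Suppose first that $q_e\ge\frac12\varepsilon^{k_e-\eta}$. By (A.1), $Y_e\le2S$ as long as $q_e\ge\frac14\varepsilon^{k_e-\eta}$. By (2.1), lowering $q_e$ to this value decreases $U$ by at least $S\varepsilon^{2-\eta}/16$.

Suppose instead that $e$ is not free and $q_e\le2\varepsilon^{k_e+\eta}$. Then $Y_e\ge cS\varepsilon^{k_e}/q_e\ge4S$ as long as $q_e\le\varepsilon^{k_e+\eta/2}$. Raising $q_e$ to this value decreases $U$ by at least $cS\varepsilon^2\log(\frac12\varepsilon^{-\eta/2})$.

Both moves stay in $B_J$, and both decreases are at least $\Delta$ if $c_*$ is small. ∎

### A.3 Approximation error of the leap-prog integrator

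*Proof of Lemma 3.4.* **Derivative bounds.** The polynomial $Z$ is multi-affine in the $t_e$ and has nonnegative coefficients. An edge that is not free has $t_e\ge\varepsilon^3$, so differentiating in $t_e$ costs at most a factor $\varepsilon^{-3}$.

For a free edge, take an assignment in which it changes and reset one endpoint to agree with the other. This map is at most four-to-one. It affects only two other edges, neither of them free, so differentiating costs at most $4\varepsilon^{-6}$. Two free edges can be treated simultaneously because they share no endpoint. Thus all first and second derivatives of $Z$ are at most $C\varepsilon^{-12}Z$, which gives the bound $F$.

**Induction.** Put $\zeta=Th^2F$, so that $\delta\le h\sqrt F\le\sqrt\zeta$. By taking the exponent in the accuracy assumption large, we can make $n^2\sqrt\zeta$ smaller than any prescribed power of $\varepsilon$.

In particular, $G$ maps $B_J$ into itself and alters only free coordinates. So $\tilde U\ge U_J$ and $|\tilde U-U|\le nF\delta\le\Delta/16$ on $B_J$. Initially $\tilde H\le U_J+9\Delta/16$. We show by induction that after each step the position is in $B_J$ and
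$$\tilde H\le U_J+5\Delta/8. \tag{A.2}$$

Assume this up to the current step. Then $U<U_J+\Delta$, so the position is outside the rim, and $|p|^2\le2F$. After the first kick, $|p|\le2\sqrt F$.

Each coordinate reaches zero at most once in a drift. At a crossing, $\tilde U$ jumps by at most $F\delta$ for each coordinate involved, as one sees by comparing both values with $U$ on the common face. The speed therefore stays below $3\sqrt F$. The drift has length at most $3\sqrt\zeta<\varepsilon^3$, so it remains in $B_J$.

**Error in one step.** During a drift, write $y=G(q)$ and
$$W=p\cdot\nabla\tilde U=\sum_i\dot y_i\,\partial_iU(\tau,y).$$
Crossings conserve $\tilde H$. Expanding the kinetic energy in the two kicks shows that the step changes $\tilde H$ by
$$\int_0^hW(s)\,ds-\frac h2\big(W(0)+W(h)\big)+\frac{h^2}8\Big(|\nabla\tilde U|^2_{\rm end}-|\nabla\tilde U|^2_{\rm start}\Big). \tag{A.3}$$
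The last term telescopes over the steps, to a total of at most $nh^2F^2/8$. The rest is at most $h$ times the oscillation of $W$ during the drift.

The function $\dot y_i=g'(q_i)p_i$ is nondecreasing during a drift. This holds because $g$ is convex and nondecreasing, and a crossing turns a negative velocity into a positive one. Let $d_i\ge0$ be its increase over the drift.

If coordinate $i$ reaches zero, then $|\dot y_i|\le d_i$ throughout. Its term in $W$ thus oscillates by at most $2Fd_i$.

If it does not reach zero, we use the continuity of $\partial_iU$ across the faces of the other coordinates. It shows that $\partial_iU(\tau,y)$ oscillates by at most $nF(3h\sqrt F+\delta)\le4nhF^{3/2}$. The term in $W$ then oscillates by at most $Fd_i+12nhF^2$.

**Accumulated error.** Between drifts, the kicks change $\dot y_i$ by at most $hF$, and $|\dot y_i|\le3\sqrt F$ during every drift. Hence the sum of $d_i$ over all steps so far is at most $6\sqrt F+ThF$. Summing (A.3), the total error is at most
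$$2nhF\big(6\sqrt F+ThF\big)+13n^2Th^2F^2\le Cn^2F\sqrt\zeta\le\Delta/16.$$
This gives (A.2) after the current step and completes the induction. ∎

### A.4 The posterior without homoplasy

*Proof of Lemma 4.1.* Fix a side of an edge, and let $\varrho=\max u/\min u$ for its partial likelihood. For a constant pattern, $u$ is proportional to $(\varrho_0,1,1,1)$, where $\varrho_0=\infty$ at a leaf.

We claim that $\varrho\le\varrho_0$ for every pattern. At a vertex, the ratio is submultiplicative, with equality for constant patterns. Across an edge, the message is proportional to $\theta u+(1-\theta)\bar u$, where $\bar u$ is the mean entry. For given $\varrho$, its ratio is largest when $u\propto(\varrho,1,1,1)$. It then equals $(\varrho+3t)/(1+2t+t\varrho)$, which increases with $\varrho$. The claim follows by induction.

Normalize the partial likelihoods $u,u'$ at the ends of $e$ to have sum one. As a function of $\theta=\theta_e$, the site probability is proportional to $1+\theta r$, where $r=4\langle u,u'\rangle-1\in[-1,3]$.

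Put $\alpha=1-4\min u$, and let $\alpha_0$ be its value for a constant pattern. Then
$$\alpha\le\frac{3(\varrho-1)}{3\varrho+1}\le\frac{3(\varrho_0-1)}{\varrho_0+3}=3\alpha_0 .$$
The vector $u$ is a mixture of the uniform vector, with weight $1-\alpha$, and another probability vector. The same holds for $u'$ with weight $1-\alpha'$, so $r\ge-\alpha\alpha'$. Constant patterns have $r=r_0:=3\alpha_0\alpha_0'$. Thus every pattern has $r\ge-3r_0$.

At least half of the sites are constant, and at most $nMS\varepsilon$ are not. Therefore
$$\partial_\theta\sum_s\log P_x(\chi_s)=\sum_s\frac{r_s}{1+\theta r_s}\ge r_0S\Big(\frac18-\frac{3nM\varepsilon}{1-\theta}\Big).$$
This is nonnegative when $q_e\ge C\varepsilon$. Since $\theta$ decreases with $q_e$, the lemma follows. ∎

*Proof of Lemma 4.2.* Suppose there are counterexamples along a sequence $\varepsilon\to0$. Contract their internal edges of length zero. By Lemma 4.1, all lengths are at most $C\varepsilon$. After passing to a subsequence, $\tau^*$ and the contracted topology $\tau$ are fixed, and
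$$\log t_e/\log\varepsilon\to w_e\in[1,\infty]$$
for every edge. Pendant edges have $w_e\le2$. We use these limits as weights, and show that $\tau=\tau^*$.

A *cluster* is the leaf set of one side of an edge of $\tau^*$. A site that divides the leaves into a cluster $A$ and its complement has $R_e=\varepsilon^{-D_e(A)+o(1)}$.

Let $v$ be an internal vertex of $\tau$, with incident edges $1,\dots,k$. Let $m_i(A)$ be the margin that arrives at $v$ along edge $i$, after truncation. Local minimality has two consequences.

**(P1)** *There is no cluster $A$ and no partition of the edges at $v$ into two groups such that $\sum m_i(A)>1$ on one group and $\sum m_i(A)<-1$ on the other.*

Such a partition would correspond to an edge $e$. If one group is a singleton, $e$ is that edge and $w_e>1$. Otherwise $e$ is a new edge of length zero that splits $v$. In either case $D_e(A)>1$, so $\varepsilon\min(R_e,1/t_e)\to\infty$ at the sites representing $A$. There are at least $S\varepsilon/M$ of these, so $Y_e/S\to\infty$. By (2.1), lengthening $e$ decreases $U$, a contradiction.

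**(P2)** *For each $i$ there is a cluster $A_i$ with $m_i(A_i)\ge1$ and $\sum_{j\ne i}m_j(A_i)\le-1$.*

For a pendant edge, take its leaf. For an internal edge, $\partial_iU=0$, so $Y_i>2S$ by (2.1). Constant sites have $R_i\le C\varepsilon$, and there are at most $CS\varepsilon$ other sites. Some cluster must therefore have $R_i\ge c/\varepsilon$ along a subsequence, and so $D_i\ge1$. Apply Lemma 2.1, taking the complement of the cluster if necessary.

**Step 1: $m_j(A_i)\le0$ for $j\ne i$.** Otherwise the group $\{i,j\}$ and its complement violate (P1).

**Step 2: the $A_i$ are pairwise disjoint.** Two clusters are nested, are disjoint, or together cover all leaves. If $A_i\subset A_j$, then $m_i(A_j)\ge1$, contrary to Step 1.

Suppose that $A_i^c\subset A_j$. For every $l\ne i,j$,
$$0\ge m_l(A_j)\ge m_l(A_i^c)=-m_l(A_i)\ge0 .$$
Thus $m_l(A_i)=m_l(A_i^c)=0$, and (P2) gives $m_j(A_i^c)\ge1$.

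Fix such an $l$. The cluster $A_l$ is contained in, or contains, one of $A_i$ and $A_i^c$. The first possibility contradicts $m_l(A_l)\ge1$. The second gives $m_i(A_l)\ge1$ or $m_j(A_l)\ge1$, contrary to Step 1.

**Step 3: $\tau$ is binary.** The $A_i$ are the leaf sets of disjoint rooted subtrees of $\tau^*$. The smallest subtree joining their roots has $k$ leaves and maximum degree three. If $k\ge4$, one of its edges has at least two of the $A_i$ on each side. Let $A$ be a cluster of that edge. Then $m_i(A)\ge1$ when $A_i\subset A$, and $m_i(A)\le-1$ otherwise. This violates (P1), so $k=3$.

The clusters $A_1,A_2,A_3$ now lie in the three different branches at some vertex of $\tau^*$. Enlarge them to these branches, so that they partition the leaves. Monotonicity gives $m_i(A_i)\ge1$ and $m_j(A_i)\le-1$ for $j\ne i$. By (P1), it follows that
$$m_i(A_i)=1,\qquad m_j(A_i)\le-1\quad(j\ne i). \tag{A.4}$$

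**Step 4: the leaves of $\tau$ beyond edge $i$, seen from $v$, lie in $A_i$.** We prove this for all $v$ and $i$, by induction on the number of those leaves. For a pendant edge it follows from $m_i(A_i)>0$.

Otherwise, let $v'$ be the other end of edge $i$. Mark its margins and clusters by primes, and number the common edge $1$ at $v'$. By (A.4) at $v$,
$$m_2'(A_i)+m_3'(A_i)\ge1,\qquad m_1'(A_i)\le-1 .$$
By (A.4) at $v'$, the sum $m_2'+m_3'$ is at most zero on each of $A_1',A_2',A_3'$. So $A_i$ is contained in none of them. A cluster that lies in none of the three branches at a vertex of $\tau^*$ contains two of them. It cannot contain $A_1'$, because $m_1'(A_i)<0$. Hence $A_i\supset A_2'\cup A_3'$, and by induction this union contains all leaves beyond edge $i$.

At every internal vertex of $\tau$, the three branches and the three clusters $A_i$ both partition the leaves. By Step 4 these partitions coincide. Every split of the binary tree $\tau$ is thus a split of $\tau^*$. Therefore $\tau=\tau^*$ and no edge was contracted, which contradicts the choice of the sequence. ∎
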